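\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cancel}{\mathrm{Cancel}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lap}{Lap}

\title{Dimension-free Private Mean Estimation by Cancelling Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dagan, Jordan, Yang, Zakynthinou and Zhivotovskiy proved that the mean of a subgaussian distribution with known covariance proxy $\Sigma$ can be estimated to Euclidean error $\alpha$, under $(\eps,\delta)$-differential privacy, from roughly $\tr(\Sigma)/\alpha^2+\tr(\Sigma^{1/2})/(\alpha\eps)+\log(1/\delta)/\eps$ samples, whatever the dimension. Their proof rests on the privacy theorem for FriendlyCore, a randomized outlier filter. We give a short, self-contained proof with a deterministic filter: read the points in order, and whenever a new point is far from a stored one, discard both. A three-case check shows that this rule sends neighboring data sets to neighboring data sets of small diameter. The rest is one use of Laplace noise and one use of Gaussian noise.
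\end{abstract}

\section{Introduction}
Differential privacy (DP)~\cite{DMNS06} asks that the output of an analysis depend little on any one record, however unusual the data. For mean estimation in $\R^d$ this is a real constraint, since one distant point can move an average arbitrarily far. The usual remedy is to locate the data privately and then clip them. Locating them one coordinate at a time~\cite{KV18,ALNP24} takes about $\sqrt d/\eps$ samples, even when almost all of the variance lies in a few directions.

Dagan et al.~\cite{DJY+24} removed this dependence on $d$ for known covariance, and proved a nearly matching lower bound. Instead of locating the data, they filter them by pairwise distances using FriendlyCore~\cite{TCK+22}. Their accuracy analysis is short, because a typical sample passes through the filter intact. The difficulty is privacy. Deleting one point can change the probability with which every other point is retained, and the theorem that controls the combined effect is imported from~\cite{TCK+22}.

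\begin{question}
Can the dimension-free bound be proved directly, with a filter whose output changes by only one point when its input does?
\end{question}

\subsection{Our contributions}
We show that it can. This gives a new proof of the main theorem of~\cite{DJY+24}.

\begin{thm}[Upper bound, known covariance, informal~\cite{DJY+24}]\label{thm:intro}
Let $\eps,\delta\in(0,1)$ and $\alpha>0$. For subgaussian distributions with known covariance proxy $\Sigma$, some $(\eps,\delta)$-DP algorithm estimates the mean to Euclidean error $\alpha$, with probability $0.99$, from
\[
n=\tilde O\left(\frac{\tr(\Sigma)}{\alpha^2}+\frac{\tr(\Sigma^{1/2})\sqrt{\log(1/\delta)}}{\alpha\eps}+\frac{\log(1/\delta)}{\eps}\right)
\]
samples. The hidden factors do not depend on $d$ or on the mean.
\end{thm}

We prove the general form given in~\cite[Section~3]{DJY+24}, with an arbitrary failure probability, rescaling matrix and radius (Theorem~\ref{thm:main}). The estimator differs from theirs in its filter, and also makes $O(n^2)$ distance comparisons. The proof uses two standard facts, the Gaussian mechanism and a tail bound for the norm of a subgaussian vector, and the appendix proves each in a paragraph. The lower bounds and the unknown-covariance result of~\cite{DJY+24} are separate theorems, which we do not revisit.

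\subsection{Techniques}
\paragraph{Cancellation.}
Call two points \emph{far} if their rescaled distance exceeds $\lambda$. We keep a list, initially empty. Each arriving point deletes the first stored point that is far from it, and joins the list only if there is none. The list therefore never contains a far pair, and nothing is lost if the input contains no far pair.

Now run the rule on two inputs that differ in one point. From that point on, one list has exactly one extra entry. The two runs act alike until an arriving point deletes the extra entry. This makes the longer list equal to the shorter one, and in the same step the shorter one gains or loses a single entry. The discrepancy can move, but it cannot grow.

\paragraph{Noisy averaging.}
The rest of the estimator comes from earlier work. We compute a noisy underestimate of the length of the list and calibrate Gaussian noise to it, as in the averaging routine of~\cite{TCK+22}. The rescaling by $\Sigma^{-1/4}$ is due to Aum\"uller et al.~\cite{ALNP24} for diagonal $\Sigma$ and to~\cite{DJY+24} in general. Our accuracy calculation follows~\cite{DJY+24}.

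\subsection{Related work}
\paragraph{Private averaging of concentrated data.}
FriendlyCore retains each point with a probability determined by how many points are close to it. Ashtiani and Liaw~\cite{AL22} turn the same counts into deterministic weights, within the propose-test-release framework~\cite{DL09}. Brown, Hopkins and Smith~\cite{BHS23} obtain stable weights by averaging over many outlier thresholds. Recent work continues to use FriendlyCore. Examples are Lowy's user-level estimators~\cite{Low26} and the benchmark estimator of Gaucher et al.~\cite{GLS+26}, who show that dimension-free guarantees are impossible when the covariance is unknown.

\paragraph{Greedy matchings and stable projections.}
The combinatorics behind our filter is classical. When ``far'' means ``unequal'', the rule is the Boyer--Moore majority vote~\cite{BM91}. In general it returns the vertices left unmatched by a greedy maximal matching in the graph of far pairs. Lemma~\ref{lem:stable} is a form of the fact, familiar from online matching~\cite{KVV90,BM08,HKT+18}, that deleting a vertex changes a greedy matching along one alternating path.

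In the privacy literature, Blocki, Grigorescu and Mukherjee~\cite{BGM22} bound the sensitivity of the \emph{size} of a greedy matching. Mohapatra et al.~\cite{MGHK25} release statistics of the conflict graph of a database, including an approximate vertex cover size. Lange et al.~\cite{LLRV25} use matchings of violating pairs to correct non-Lipschitz functions. The strategy of projecting stably onto well-behaved inputs goes back to~\cite{BBDS13,KNRS13}; see~\cite{ASS+26} for recent work on graphs. Our contribution is the observation that the unmatched points form such a projection onto data sets of small diameter, with no loss in privacy. We are not aware of an earlier use of this for private averaging.

\paragraph{Comparison with~\cite{DJY+24} and~\cite{AL22}.}
A complete proof along the lines of~\cite{DJY+24} needs three facts about FriendlyCore. Retained points must be close, which follows by intersecting majorities. The vector of retention probabilities must have small $\ell_1$ sensitivity. Finally, this sensitivity must be converted into privacy, although the two random subsets may differ in many points.

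The weighted average of~\cite{AL22} is the simplest alternative we know. It avoids the last step but keeps the first two. It also has to control the normalization of the weights, bound the sensitivity of a test statistic, and show that passing the test forces a large total weight.

Here Lemma~\ref{lem:stable}, whose proof contains no inequality, replaces all of these steps. The diameter bound holds by construction, the test statistic is the length of a list, and the two averages to be compared differ by one term.

\subsection{Organization}
Section~\ref{sec:prelim} gives definitions and the two standard facts. Section~\ref{sec:upper} contains the estimator and the proof, and Section~\ref{sec:future} concludes.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
A \emph{data set} is a finite list of points of $\R^d$, possibly empty. Repeated points count as distinct entries. We write $|S|$ for the length of a list $S$ and $\mu_S$ for its average. The symbol $\|\cdot\|_2$ denotes the Euclidean or operator norm, and logarithms are natural.

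\subsection{Differential privacy}
As in~\cite{DJY+24}, two data sets are \emph{neighbors}, written $X\sim X'$, if one is obtained from the other by deleting one entry.\footnote{If data sets are multisets, sort them lexicographically first. Neighboring multisets become neighboring lists, and the accuracy proof does not depend on the order.}

\begin{definition}[Differential privacy~\cite{DMNS06}]
Write $Y\approx_{\eps,\delta}Y'$ if $\Pr[Y\in W]\le e^\eps\Pr[Y'\in W]+\delta$ for all measurable $W$, and likewise with $Y$ and $Y'$ exchanged. An algorithm $\cA$ is \emph{$(\eps,\delta)$-DP} if $\cA(X)\approx_{\eps,\delta}\cA(X')$ whenever $X\sim X'$.
\end{definition}

The distribution $\Lap(b)$ has density $e^{-|z|/b}/(2b)$. A shift by $1$ changes this density by a factor of at most $e^{1/b}$, and $\Pr[z>bt]=\Pr[z<-bt]=e^{-t}/2$ for $t\ge0$.

\begin{fact}[Gaussian mechanism, cf.~\cite{DR14}]\label{fact:gauss}
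Let $\eps>0$, $\delta\in(0,1)$ and $\|v-v'\|_2\le\Delta$. If $\sigma=\Delta\sqrt{2\log(1/\delta)+\eps}\,/\eps$ and $g\sim\cN(0,I_d)$, then $v+\sigma g\approx_{\eps,\delta}v'+\sigma g$.
\end{fact}

\subsection{Concentration bounds}
\begin{definition}[Subgaussian vectors]
A random vector $Y$ with mean $\mu$ is \emph{subgaussian with covariance proxy} $\Sigma\succeq0$ if $\E e^{\langle Y-\mu,v\rangle}\le e^{v^\top\Sigma v/2}$ for all $v\in\R^d$.
\end{definition}

Directly from the definition, $BY$ has proxy $B\Sigma B^\top$ for any matrix $B$, and proxies add under independent sums. For $A\succeq0$ and $\beta\in(0,1)$, put
\[
r(A,\beta)=\sqrt{\tr(A)}+\sqrt{2\|A\|_2\log(1/\beta)}.
\]

\begin{fact}[\cite{HKZ12}]\label{fact:norm}
If $Y$ is subgaussian with mean zero and proxy $A$, then $\Pr[\|Y\|_2>r(A,\beta)]\le\beta$.
\end{fact}

\section{A simple algorithm under known covariance}\label{sec:upper}
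As in~\cite{DJY+24}, the estimator has two public parameters, a positive definite matrix $M$ and a radius $\lambda\ge0$. Points $x,y$ are \emph{far} if $\|M^{-1/4}(x-y)\|_2>\lambda$.

\begin{algorithm}[ht]
\caption{Private averaging by cancellation}\label{alg:main}
\begin{algorithmic}[1]
\Require Data set $X$; privacy parameters $\eps,\delta$; matrix $M\succ0$; radius $\lambda\ge0$.
\State $S\gets\Cancel(X)$.
\State $\hat n\gets|S|-\frac2\eps\log\frac1\delta+z$, where $z\sim\Lap(2/\eps)$.
\If{$S$ is empty or $\hat n\le1$} \Return $\bot$.
\EndIf
\State \Return $\hat\mu=\mu_S+\frac{\kappa\lambda}{\hat n}M^{1/4}g$, where $g\sim\cN(0,I_d)$ and $\kappa=\frac1\eps\sqrt{8\log(2/\delta)+2\eps}$.
\Statex
\Procedure{$\Cancel$}{$X$}
\State $S\gets$ the empty list.
\For{each entry $x$ of $X$, in order}
\If{some entry of $S$ is far from $x$} delete the first such entry from $S$.
\Else\ append $x$ to $S$.
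\EndIf
\EndFor
\State \Return $S$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\eps\in(0,10)$, $\delta\in(0,1/2]$, $\alpha>0$ and $\beta\in(0,1)$. Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP for every $M$ and $\lambda$. Let $X$ consist of $n$ independent samples from a subgaussian distribution with mean $\mu$ and proxy $\Sigma$. Put $K=M^{-1/4}\Sigma M^{-1/4}$ and suppose that
\begin{equation}\label{eq:lambda}
\lambda\ge\sqrt{2\tr(K)}+2\sqrt{2\|K\|_2\log(n/\beta)}.
\end{equation}
Then $\|\hat\mu-\mu\|_2\le\alpha$ with probability at least $1-\beta$, provided that
\begin{equation}\label{eq:general}
n\ge C\Biggl(\frac{\tr(\Sigma)+\|\Sigma\|_2\log\frac1\beta}{\alpha^2}
+\lambda\Bigl(\sqrt{\tr(M^{1/2})}+\sqrt{\|M^{1/2}\|_2\log\tfrac1\beta}\Bigr)\frac{\sqrt{\log\frac1\delta}}{\alpha\eps}
+\frac{\log\frac1{\delta\beta}}{\eps}\Biggr).
\end{equation}
When $\Sigma$ is known, $M$ and $\lambda$ can be chosen so that it suffices to have
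\begin{equation}\label{eq:known}
n\ge C'\Biggl(\frac{\tr(\Sigma)+\|\Sigma\|_2\log\frac1\beta}{\alpha^2}
+\frac{\tr(\Sigma^{1/2})\sqrt{\log\frac1\delta}}{\alpha\eps}
+u\log\frac{1+u}{\beta}
+\frac{\log\frac1{\delta\beta}}{\eps}\Biggr),
\end{equation}
where $u=\sqrt{\|\Sigma\|_2\log(1/\delta)}/(\alpha\eps)$. Here $C$ and $C'$ are universal constants.\footnote{Conditions \eqref{eq:lambda} and \eqref{eq:general} are exactly those of~\cite{DJY+24}. In their version of \eqref{eq:known}, the third term is $w=u\log(1/\beta)$ times a logarithm. We read that logarithm as $\log(e+w)$, since its printed argument lacks the square root in $u$ and so depends on the unit of length. Our third term is $O(w\log(e+w))$ for $\beta\le1/2$.}
\end{thm}

\begin{remark}
The statement in~\cite{DJY+24} also allows $\delta>1/2$, where the same sample sizes suffice without any filter. Keep each point independently with probability $1/2$ and release the exact average, or $\bot$ if no point is kept. This is $(0,1/2)$-DP, since the differing point is dropped with probability $1/2$. By Hoeffding's inequality, at least $n/4$ points are kept except with probability $e^{-n/8}\le\beta^2$. Given this, Fact~\ref{fact:norm} bounds the error by $2r(\Sigma,\beta/2)/\sqrt n\le\alpha$ with probability at least $1-\beta/2$. Finally, $(1-\beta^2)(1-\beta/2)\ge1-\beta$.
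\end{remark}

We prove the accuracy claims of Theorem~\ref{thm:main} first, and then privacy.

\subsection{Accuracy analysis}
\begin{thm}\label{thm:accuracy}
In the setting of Theorem~\ref{thm:main}, assume \eqref{eq:lambda} and $n\ge\max\{3,\frac4\eps\log\frac3{\delta\beta}\}$. With probability at least $1-\beta$, Algorithm~\ref{alg:main} returns a vector $\hat\mu$ with
\[
\|\hat\mu-\mu\|_2\le\frac{r(\Sigma,\beta/6)}{\sqrt n}+\frac{2\kappa\lambda}{n}\,r(M^{1/2},\beta/6).
\]
\end{thm}

\begin{proof}
For independent samples $x,y$, the vector $M^{-1/4}(x-y)$ has mean zero and proxy $2K$. Condition \eqref{eq:lambda} says that $\lambda\ge r(2K,\beta^2/n^2)$. By Fact~\ref{fact:norm}, $X$ contains a far pair with probability at most $\binom n2\beta^2/n^2\le\beta/2$. By the Laplace tail and Fact~\ref{fact:norm}, each of
\[
z\ge-\frac2\eps\log\frac3\beta,\qquad
\|\mu_X-\mu\|_2\le\frac{r(\Sigma,\beta/6)}{\sqrt n},\qquad
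\|M^{1/4}g\|_2\le r(M^{1/2},\beta/6)
\]
fails with probability at most $\beta/6$. Suppose that there is no far pair and that all three hold. Then $\Cancel$ appends every point, so $S=X$ and $\hat n\ge n-\frac2\eps\log\frac3{\delta\beta}\ge n/2>1$. The algorithm returns a vector, and the triangle inequality gives the bound.
\end{proof}

\begin{proof}[Proof of the sample bounds in Theorem~\ref{thm:main}]
We have $r(A,\beta/6)\le3r(A,\beta)$ because $\|A\|_2\le\tr(A)$. Since $\eps<10$ and $\delta\le1/2$, we also have $\kappa=O(\sqrt{\log(1/\delta)}/\eps)$. So, for large $C$, the last term of \eqref{eq:general} gives the hypothesis on $n$ in Theorem~\ref{thm:accuracy}, and the first two make each error term at most $\alpha/2$.

Now let $\Sigma$ be known. If $\Sigma=0$, take $M=I_d$ and $\lambda=0$. Otherwise let $M$ be $\Sigma$ with any zero eigenvalues raised to $\|\Sigma\|_2/d^2$, and take equality in \eqref{eq:lambda}. Then $K=\Sigma^{1/2}$, $\|M^{1/2}\|_2=\|K\|_2$ and $\tr(M^{1/2})\le2\tr(K)$. Hence the middle term of \eqref{eq:general} is at most
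\[
\frac{\lambda^2\sqrt{\log(1/\delta)}}{\alpha\eps}\le\frac{4\tr(\Sigma^{1/2})\sqrt{\log(1/\delta)}}{\alpha\eps}+16u\log\frac n\beta .
\]
To remove $\log n$, apply $a\log n\le n/2+a\log(2a)$ with $a=16Cu$. Here $a\log(2a)\le O(u+u\log(1+u))$, and $u$ is at most the second term of \eqref{eq:known}. Thus \eqref{eq:known} implies \eqref{eq:general} for large $C'$.
\end{proof}

\subsection{Privacy analysis}
From here on the data are arbitrary.

\begin{lemma}\label{lem:stable}
The list $\Cancel(X)$ contains no far pair. If $X\sim X'$, then $\Cancel(X)\sim\Cancel(X')$.
\end{lemma}

\begin{proof}
The first claim holds because a point is appended only if it is far from no stored point.

Let $T_x(S)$ be the list obtained from $S$ by processing the point $x$. This step appends or deletes one entry, so $T_x(S)\sim S$ always. The runs on $X$ and $X'$ hold the same list until one of them processes the extra point, and just after that their lists are neighbors. From then on they process the same points. It therefore suffices to show that
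\[
A\sim B\quad\Longrightarrow\quad T_x(A)\sim T_x(B).
\]
Say that $A$ is $B$ with an extra entry $y$ inserted.
\begin{enumerate}
\item If no entry of $A$ is far from $x$, then $x$ is appended to both lists. They still differ by $y$.
\item If the first entry of $A$ far from $x$ is not $y$, then it is also the first such entry of $B$, and it is deleted from both lists. They still differ by $y$.
\item If the first entry of $A$ far from $x$ is $y$, then $T_x(A)=B\sim T_x(B)$.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:privacy}
Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP for all $\eps>0$, $\delta\in(0,1)$, $M\succ0$ and $\lambda\ge0$.
\end{thm}

\begin{proof}
Call the algorithm $\cA$. Fix $X\sim X'$ and a measurable set $W$ of outputs. By Lemma~\ref{lem:stable}, the filtered lists $S,S'$ are neighbors and neither contains a far pair. Let $p,p'$ be the densities of $\hat n$ in the two runs. The lengths of $S$ and $S'$ differ by one, so $p\le e^{\eps/2}p'$. Let $q(t),q'(t)$ be the probabilities of an output in $W$ when $\hat n=t$. We claim that
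\begin{equation}\label{eq:fixed}
q(t)\le e^{\eps/2}q'(t)+\delta/2\qquad\text{for all }t\le|S|.
\end{equation}
If $t\le1$, both runs return $\bot$. If $1<t\le|S|$, both lists are nonempty. Call the longer one $A$, the shorter one $B$, and the extra entry $y$. Then $\mu_A-\mu_B=(y-\mu_B)/|A|$. Since $y$ is far from no entry of $B$, the triangle inequality gives
\[
\|M^{-1/4}(\mu_A-\mu_B)\|_2\le\lambda/|A|\le\lambda/t.
\]
Apply Fact~\ref{fact:gauss} to $M^{-1/4}\mu_A$ and $M^{-1/4}\mu_B$, with parameters $(\eps/2,\delta/2)$ and $\Delta=\lambda/t$. The resulting $\sigma$ is $\kappa\lambda/t$, so multiplying the two noisy vectors by $M^{1/4}$ gives the two outputs. This proves \eqref{eq:fixed}.

In the run on $X$ we have $\Pr[\hat n>|S|]=\Pr[z>\frac2\eps\log\frac1\delta]=\delta/2$. Therefore
\[
\Pr[\cA(X)\in W]\le\frac\delta2+\int_{-\infty}^{|S|}\Bigl(e^{\eps/2}q'(t)+\frac\delta2\Bigr)p(t)\,dt\le\delta+e^\eps\Pr[\cA(X')\in W].
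\]
The same argument applies with $X$ and $X'$ exchanged.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion and future work}\label{sec:future}
The dimension-free bound follows from one combinatorial lemma and standard noise calculations. The lemma uses no geometry: its proof applies to any symmetric relation ``far'' on any domain. Suppose that an algorithm $\cA$ satisfies $\cA(S)\approx_{\eps,\delta}\cA(S')$ for all neighboring lists without far pairs. Then $\cA\circ\Cancel$ is $(\eps,\delta)$-DP on all inputs, and it agrees with $\cA$ on inputs without far pairs. The corresponding reduction of~\cite{TCK+22} gives roughly $(2\eps,2e^{3\eps}\delta)$.

Dagan et al.\ remark, after their theorem, that the quadratic cost of their filter can be reduced to $O(n\log n)$ by the methods of~\cite{TCK+22}. We do not obtain such a speedup for $\Cancel$. It would be interesting to know whether a comparably simple filter can work with a nearly linear number of comparisons.

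\appendix
\section{Omitted proofs of Section~\ref{sec:prelim}}
Both arguments are standard. The second is the Gaussian linearization used in~\cite{HKZ12}.

\subsection{The Gaussian mechanism: Proof of Fact~\ref{fact:gauss}}
We may assume $v\ne v'$. Put $c=\sqrt{2\log(1/\delta)+\eps}$ and $\rho=\|v-v'\|_2/\sigma\le\eps/c$. The logarithm of the ratio of the densities of $\cN(v,\sigma^2I_d)$ and $\cN(v',\sigma^2I_d)$, evaluated at $v+\sigma g$, is $\rho^2/2+\rho Z$ with $Z\sim\cN(0,1)$. It exceeds $\eps$ only if
\[
Z>\frac\eps\rho-\frac\rho2\ge c-\frac{\eps}{2c}\ge\sqrt{c^2-\eps}=\sqrt{2\log(1/\delta)},
\]
which has probability at most $\delta$. Elsewhere the ratio is at most $e^\eps$, so $\Pr[v+\sigma g\in W]\le e^\eps\Pr[v'+\sigma g\in W]+\delta$. The reverse inequality follows by symmetry.\qed

\subsection{The norm of a subgaussian vector: Proof of Fact~\ref{fact:norm}}
If $A=0$, then $Y=0$ almost surely. Otherwise put $a=\sqrt{\tr(A)}$, $b=\sqrt{2\|A\|_2\log(1/\beta)}$, $\theta=b/(a+b)$ and $s=\theta/\|A\|_2$. For $g\sim\cN(0,I_d)$ independent of $Y$,
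\[
\E e^{s\|Y\|_2^2/2}=\E e^{\sqrt s\langle Y,g\rangle}\le\E e^{s\,g^\top Ag/2}=\det(I_d-sA)^{-1/2}\le\exp\Bigl(\frac{sa^2}{2(1-\theta)}\Bigr).
\]
The last step applies $-\log(1-x)\le x/(1-\theta)$, valid for $0\le x\le\theta$, to each eigenvalue of $sA$. By Markov's inequality, with probability at least $1-\beta$,
\[
\|Y\|_2^2\le\frac{a^2}{1-\theta}+\frac{2\log(1/\beta)}{s}=\frac{a^2}{1-\theta}+\frac{b^2}{\theta}=(a+b)^2,
\]
and $a+b=r(A,\beta)$.\qed

\end{document}
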